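# A Short Convergence Proof for a Proximity Algorithm for L1/TV Denoising Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to simplify the convergence proof for the proximity algorithm of Li, Micchelli, Shen and Xu, which minimizes $\lambda\|u-x\|_1+\varphi(Bu)$. After one substitution, a step of the algorithm becomes the optimality conditions of the problem, perturbed by the increments of the iterates. Convergence for $\rho\|B\|^2<1$, where $\rho$ is the step parameter, then follows from the monotonicity of subgradients and the law of cosines. Like the original proof, ours needs the optimality conditions to be solvable. This holds for total variation, and for every real-valued convex $\varphi$ for which a minimizer exists. An example shows that the assumption cannot be omitted for extended-valued $\varphi$. Under the same assumption, one more inequality gives a short proof of the known extension to $\rho\|B\|^2<4/3$.

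## 1 Introduction

The L1/TV model restores an image by minimizing a weighted sum of its $\ell^1$-distance to the data and its total variation. It is a standard tool for removing impulsive noise. Li, Micchelli, Shen and Xu [7] proposed a proximity algorithm for this model, and their main result [7, Theorem 3.5] asserts its convergence when $\rho\|B\|^2<1$. Their proof resembles that of Chambolle and Pock [2]. It estimates a Lagrangian, carries cross terms involving three consecutive iterates through a summation, and then bounds the remaining boundary terms.

Shorter proofs are now available, because the algorithm is a form of the Chambolle–Pock method. They are of two kinds. Those of the first kind convert the method into a classical one. He and Yuan [5] identified it with a proximal point method in a metric that depends on $B$; see [9] for a concise account. O'Connor and Vandenberghe [12] identified it with a Douglas–Rachford method in a larger space. Proofs of the second kind change variables so that a diagonally weighted distance to the solutions decreases. This was done, for more general problems, by Latafat, Freris and Patrinos [6, Theorem II.5] and by Fercoq [3, Lemma 2].

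The second kind is closest to our work, and our auxiliary variable and decreasing quantity are those of [3, 6]. What we simplify is the route to convergence. We obtain the decrease directly from the algorithm, without a dual problem, a block matrix, or the theory of averaged operators. We use the law of cosines as Solodov and Svaiter [16] do for inexact proximal steps (see also [11]), and the final subsequence argument is the classical one of Opial [13].

One hypothesis needs comment. The theorem in [7] is stated for any proper convex $\varphi$, but its proof selects a fixed point of the algorithm. A fixed point exists in the denoising model, although not in general. We make this hypothesis explicit, verify it under the usual conditions, and show that the theorem is false without it.

The paper has six sections. Section 2 gives the optimality conditions and rewrites the algorithm, and Section 3 proves the convergence theorem. These two sections contain the whole proof. Section 4 enlarges the range of $\rho$ and treats the denoising model. Section 5 gives the counterexample, and Section 6 concludes.

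## 2 A Characterization and a Reformulation

In this section we put the optimality conditions and the algorithm into the same form.

We first fix notation. For a proper convex function $\psi$ on a Euclidean space, $\operatorname{prox}_\psi(w)$ is the minimizer of $\psi+\frac12\|\cdot-w\|^2$. We write $y\in\partial\psi(p)$ if $\psi(q)\ge\psi(p)+\langle y,q-p\rangle$ for all $q$. As in [7], proximity operators are understood to be defined everywhere, which is the case for lower semicontinuous $\psi$. Fermat's rule gives

$$
p=\operatorname{prox}_\psi(p+y)\quad\text{if and only if}\quad y\in\partial\psi(p). \tag{1}
$$

Adding two subgradient inequalities gives the monotonicity property

$$
\langle p-p',y-y'\rangle\ge0\quad\text{for } y\in\partial\psi(p),\ y'\in\partial\psi(p'). \tag{2}
$$

By (2) we have $\|p-p'\|\le\|(p+y)-(p'+y')\|$, so $\operatorname{prox}_\psi$ is continuous. Hence, by (1), the relation $y\in\partial\psi(p)$ is preserved under limits.

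Let $x\in\mathbb R^m$, let $B$ be an $n\times m$ matrix, let $\varphi$ be a proper convex function on $\mathbb R^n$, and let $\lambda>0$. The problem is

$$
\min\{\lambda\|u-x\|_1+\varphi(Bu):u\in\mathbb R^m\}. \tag{3}
$$

For $\alpha,\beta>0$, put $\rho:=\beta/(\lambda\alpha)$. The algorithm of [7] starts from arbitrary $u^0\in\mathbb R^m$ and $d^0,b^0\in\mathbb R^n$ and computes

$$
\begin{cases}
u^{k+1}=x+\operatorname{prox}_{\frac1\alpha\|\cdot\|_1}\big((I-\rho B^\top B)u^k-x-\rho B^\top(b^k-d^k)\big),\\
d^{k+1}=\operatorname{prox}_{\frac1\beta\varphi}(Bu^{k+1}+b^k),\\
b^{k+1}=Bu^{k+1}+b^k-d^{k+1}.
\end{cases} \tag{4}
$$

We set $f:=\frac1\alpha\|\cdot-x\|_1$ and $g:=\frac1\beta\varphi$, so that the objective in (3) is $\lambda\alpha(f+\rho\,g\circ B)$. We call $(u,b)$ an *optimal pair* if

$$
-\rho B^\top b\in\partial f(u),\qquad b\in\partial g(Bu). \tag{5}
$$

By (1), this says exactly that $(u,Bu,b)$ is a fixed point of (4). The following standard fact relates optimal pairs to solutions.

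**Proposition 2.1.** *If $(u,b)$ is an optimal pair, then $u$ solves (3). Conversely, suppose that $\varphi$ is real-valued or, more generally, that the range of $B$ meets the relative interior of the domain of $\varphi$. Then every solution $u$ of (3) belongs to an optimal pair.*

*Proof.* If (5) holds, then for every $w\in\mathbb R^m$,

$$
f(w)-f(u)\ge-\rho\langle b,Bw-Bu\rangle\ge-\rho\big(g(Bw)-g(Bu)\big),
$$

so $u$ solves (3). Under the condition in the converse, the sum and chain rules [14, Theorems 23.8 and 23.9] give $\partial(f+\rho\,g\circ B)(u)=\partial f(u)+\rho B^\top\partial g(Bu)$. At a solution this set contains $0$, which is (5). □

We now rewrite the algorithm in terms of

$$
v^k:=u^k-\rho B^\top(Bu^k-d^k).
$$

The first equation of (4) becomes $u^{k+1}=\operatorname{prox}_f(v^k-\rho B^\top b^k)$, and the third gives

$$
u^{k+1}-v^{k+1}=\rho B^\top(b^{k+1}-b^k). \tag{6}
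$$

By (1), we have $v^k-\rho B^\top b^k-u^{k+1}\in\partial f(u^{k+1})$ and $b^{k+1}\in\partial g(d^{k+1})$. Substituting (6) and the third equation of (4), we obtain for all $k\ge0$

$$
(v^k-v^{k+1})-\rho B^\top b^{k+1}\in\partial f(u^{k+1}),\qquad
b^{k+1}\in\partial g\big(Bu^{k+1}+(b^k-b^{k+1})\big). \tag{7}
$$

These are the conditions (5) at $(u^{k+1},b^{k+1})$, perturbed by the increments of $v^k$ and $b^k$.

## 3 Convergence Analysis

In this section we prove convergence by comparing (7) with (5). For an optimal pair $(u,b)$, we define

$$
E_k:=\|v^k-u\|^2+\rho\|b^k-b\|^2.
$$

**Lemma 3.1.** *If $(u,b)$ is an optimal pair, then for all $k\ge0$*

$$
E_k-E_{k+1}\ge\|u^{k+1}-v^k\|^2-\|u^{k+1}-v^{k+1}\|^2+\rho\|b^{k+1}-b^k\|^2. \tag{8}
$$

*Proof.* Applying (2) to (5) and (7), first for $f$ and then for $g$, we get

$$
\langle u^{k+1}-u,v^k-v^{k+1}\rangle\ \ge\ \rho\langle B(u^{k+1}-u),b^{k+1}-b\rangle\ \ge\ -\rho\langle b^{k+1}-b,b^k-b^{k+1}\rangle .
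$$

Expand the squares in $E_k$ and $E_{k+1}$ about $u^{k+1}$ and $b^{k+1}$ by the law of cosines. The left side of (8) minus the right side then equals

$$
2\langle u^{k+1}-u,v^k-v^{k+1}\rangle+2\rho\langle b^{k+1}-b,b^k-b^{k+1}\rangle,
$$

which we have just shown to be nonnegative. □

We can now prove the main theorem of [7].

**Theorem 3.2.** *If an optimal pair exists and $\rho\|B\|^2<1$, then for any initial vectors the sequence $(u^k,b^k)$ generated by (4) converges to an optimal pair. In particular, $u^k$ converges to a solution of (3).*

*Proof.* By (6) and (8),

$$
E_k-E_{k+1}\ge\|u^{k+1}-v^k\|^2+\rho(1-\rho\|B\|^2)\|b^{k+1}-b^k\|^2 .
$$

Thus $E_k$ is nonincreasing, $(v^k,b^k)$ is bounded, and both $u^{k+1}-v^k$ and $b^{k+1}-b^k$ tend to zero. By (6), so do $u^{k+1}-v^{k+1}$ and, consequently, $v^k-v^{k+1}$.

Choose a subsequence along which $(v^{k+1},b^{k+1})$ converges, say to $(\hat u,\hat b)$. Passing to the limit in (7) along it shows that $(\hat u,\hat b)$ is an optimal pair. For this pair, $E_k$ is nonincreasing and tends to zero along a subsequence, so $E_k\to0$. Since $u^k-v^k\to0$, we conclude that $(u^k,b^k)\to(\hat u,\hat b)$. By Proposition 2.1, $\hat u$ solves (3). □

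We end this section by listing the steps that the other short proofs need when applied to (4). Each begins by identifying (4) with a primal-dual method, through the conjugate $\varphi^*$ and Moreau's decomposition.

- The proximal point proof [5] then shifts the index of one variable and forms a saddle-point operator. It shows that a block matrix containing $B$ is positive definite, and argues in the resulting metric.
- The Douglas–Rachford proof [12] factors $I-\rho B^\top B$ to build a larger problem, and then relies on the convergence theory of that method.
- The proof in [6] represents the iteration through several auxiliary block matrices and uses a Schur complement.
- The proof in [3] shows that the iteration map is averaged, and then relies on the convergence theorem for such maps.

None of these steps occurs above. The monotonicity inequalities and the subsequence argument that remain are also needed in each of these proofs, either directly or inside the theorem it invokes.

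## 4 Larger Parameters and Denoising

In this section we enlarge the range of $\rho$ and apply the result to the L1/TV model. The metric of [5] is indefinite when $\rho\|B\|^2>1$, whereas Lemma 3.1 holds for every $\rho>0$. The lemma therefore also gives a short proof of convergence for $\rho\|B\|^2<4/3$. This range is known, and it is optimal for the Chambolle–Pock method [1, 4, 8]. As in those papers, the additional ingredient is a comparison of two consecutive iterates.

**Theorem 4.1.** *If an optimal pair exists and $\rho\|B\|^2<4/3$, then the conclusions of Theorem 3.2 hold.*

*Proof.* Let $G:=I-\rho BB^\top$, and for $k\ge1$ put

$$
r^k:=b^k-b^{k-1},\qquad c^k:=u^k-v^k=\rho B^\top r^k,\qquad a^k:=u^{k+1}-v^k .
$$

We have $b^k\in\partial g(Bu^k-r^k)$ and $u^{k+1}-u^k=a^k-c^k$. Hence (2) gives $\langle r^{k+1},B(a^k-c^k)-r^{k+1}+r^k\rangle\ge0$, that is,

$$
\langle a^k,c^{k+1}\rangle\ge\rho\|r^{k+1}\|^2-\rho\langle r^{k+1},Gr^k\rangle .
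$$

We complete a square in (8), and then use this inequality together with $\|c^{k+1}\|^2=\rho\langle r^{k+1},(I-G)r^{k+1}\rangle$:

$$
\begin{aligned}
E_k-E_{k+1}&\ge\|a^k-\tfrac12c^{k+1}\|^2+\langle a^k,c^{k+1}\rangle-\tfrac54\|c^{k+1}\|^2+\rho\|r^{k+1}\|^2\\
&\ge\|a^k-\tfrac12c^{k+1}\|^2+\rho\langle r^{k+1},(\tfrac34I+\tfrac54G)r^{k+1}\rangle-\rho\langle r^{k+1},Gr^k\rangle .
\end{aligned}
$$

Let $|G|:=(G^2)^{1/2}$. Diagonalizing $G$ shows that $2\langle p,Gq\rangle\le\langle p,|G|p\rangle+\langle q,|G|q\rangle$ for all $p,q$. Therefore $F_k:=E_k+\frac\rho2\langle r^k,|G|r^k\rangle$ satisfies

$$
F_k-F_{k+1}\ge\|a^k-\tfrac12c^{k+1}\|^2+\rho\langle r^{k+1},(\tfrac34I+\tfrac54G-|G|)r^{k+1}\rangle .
$$

Every eigenvalue $\gamma$ of $G$ exceeds $-1/3$, so $\frac34+\frac54\gamma-|\gamma|>0$. It follows that $F_k$ is nonincreasing, $(v^k,b^k)$ is bounded, and $r^k$, $c^k$, $a^k$ tend to zero. In particular $F_k-E_k\to0$. The second paragraph of the proof of Theorem 3.2 now applies with $F_k$ in place of $E_k$. □

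In the L1/TV model for $q\times q$ images with $q\ge2$, the matrix $B$ is the first-order difference matrix of [7, equation (34)]. The function $\varphi$ is the norm for which $\varphi\circ B$ is the anisotropic or the isotropic total variation. It is known [10] that $\|B\|^2=8\sin^2\frac{(q-1)\pi}{2q}$. The next result contains [7, Theorem 4.1].

**Corollary 4.2.** *If (3) is the L1/TV model and $\rho<\big(6\sin^2\frac{(q-1)\pi}{2q}\big)^{-1}$, then the sequence $u^k$ generated by (4) converges to a solution.*

*Proof.* Since $\varphi$ is real-valued and nonnegative, the objective is continuous and coercive, so it has a minimizer. Proposition 2.1 gives an optimal pair, and Theorem 4.1 applies. □

## 5 A Counterexample

In this section we show that the existence of an optimal pair cannot be dropped from Theorem 3.2. Problem (3) may have no solution at all, for instance when $m=n=1$, $B=1$ and $\varphi(d)=2\lambda d$. The next result shows that assuming a solution is not enough either. For the weaker conclusions that Douglas–Rachford splitting retains in such situations, see [15].

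We use two standard facts. First, the subdifferential of the maximum of two differentiable convex functions is the convex hull of the gradients of those attaining the maximum. Second, for a real-valued convex $h$, the conjugate $h^*(d):=\sup_y(\langle d,y\rangle-h(y))$ is proper, convex and lower semicontinuous, and $y\in\partial h^*(d)$ if and only if $d\in\partial h(y)$ [14, Theorems 12.2 and 23.5].

**Proposition 5.1.** *Let $m=1$, $n=2$, $Bu=(u,0)$ and $x=-2$. For any $\alpha,\beta,\lambda>0$ there is a proper lower semicontinuous convex $\varphi$ such that the solution set of (3) is $[-1,1]$, but no sequence $u^k$ generated by (4) converges to a solution.*

*Proof.* Define

$$
h(s,t):=2e^{-t}+|s-e^{-t}\sin t|,\qquad\varphi(d):=\beta h^*(d)-\lambda d_1 .
$$

The function $h$ is the maximum of the two functions $\pm s+e^{-t}(2\mp\sin t)$. Their first derivatives in $t$ are $-e^{-t}(2\mp\sin t\pm\cos t)$, and their second derivatives are $2e^{-t}(1\pm\cos t)\ge0$. Hence $h$ is convex, and every $d\in\partial h(s,t)$ satisfies

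$$
\tfrac12e^{-t}\le-d_2\le4e^{-t},\qquad
d_1>-1\Rightarrow s\ge e^{-t}\sin t,\qquad
d_1<1\Rightarrow s\le e^{-t}\sin t. \tag{9}
$$

For $|u|\le1$ we have $h^*(u,0)=\sup_te^{-t}(u\sin t-2)=0$, while $h^*(u,0)=+\infty$ for $|u|>1$. Thus the objective in (3) equals $2\lambda$ on $[-1,1]$ and $+\infty$ elsewhere.

Put $(s_k,t_k):=b^k+(\lambda/\beta,0)$. For $k\ge1$, the relation $b^k\in\partial g(d^k)$ means that $d^k\in\partial h(s_k,t_k)$, and the third equation of (4) reads

$$
s_k-s_{k-1}=u^k-d_1^k,\qquad t_k-t_{k-1}=-d_2^k .
$$

By (9), $\frac12e^{-t_k}\le t_k-t_{k-1}\le4e^{-t_k}$. Therefore $t_k$ increases to infinity, and its increments tend to zero.

Suppose that $u^k\to\hat u\in[-1,1]$. For large $k$ we have $\partial f(u^{k+1})=\{1/\alpha\}$, so (7) and (6) give

$$
v^k-v^{k+1}=\rho s_{k+1},\qquad u^k-v^k=\rho(s_k-s_{k-1}).
$$

Hence $\rho(2s_k-s_{k-1})=u^k-u^{k+1}\to0$. Thus $s_k=\frac12s_{k-1}+o(1)$, which forces $s_k\to0$. It follows that $d_1^k\to\hat u$ and $v^k\to\hat u$, and so the series $\sum_ks_k$ converges.

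If $\hat u>-1$, consider the block of consecutive indices $k$ with $t_k\in[2\pi j+\frac\pi6,\,2\pi j+\frac{5\pi}6]$. For large $j$, (9) gives

$$
s_k\ge\tfrac12e^{-t_k}\ge\tfrac18(t_k-t_{k-1})
$$

on this block. The sum of $s_k$ over the block is therefore at least $\pi/12-o(1)$ as $j\to\infty$, which contradicts the convergence of the series. If $\hat u=-1$, we shift the intervals by $\pi$ and use the last implication in (9). The block sums are then at most $-\pi/12+o(1)$, again a contradiction. □

## 6 Conclusions

Whenever the algorithm (4) has a fixed point, its convergence for $\rho\|B\|^2<1$ follows from one substitution, two monotonicity inequalities, the law of cosines and a subsequence argument. A third monotonicity inequality extends the range to $\rho\|B\|^2<4/3$. A fixed point always exists for the L1/TV model, and for general $\varphi$ its existence cannot be omitted as a hypothesis. Like the convergence theorem of [7], these results concern the scheme (4) and not its component-wise Gauss–Seidel variant.
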